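# Online Energy-Aware Scheduling of Precedence-Constrained Tasks without Preemption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs made of precedence-constrained tasks arrive over time at $m$ identical machines with power function $s^\alpha$, for a fixed $\alpha>1$. A task cannot be interrupted, but its speed can be changed while it runs. A job's graph, weights and task sizes are revealed on arrival, and all sizes lie in a known range $[1,P]$. The objective is total weighted response time plus energy.

We prove that, for every $m$, the optimal deterministic competitive ratio is
$$\Theta\big(P^{1/m}+(\log P/\log\log P)^{\alpha-1}\big).$$
Against an oblivious adversary, randomization reduces exponentially the number of machines needed for a polylogarithmic ratio. That number is $\log_{\alpha/(\alpha-1)}(\log P/\log\log P)$, up to an additive constant. Once $m$ exceeds a constant multiple of $\log\log P$, the optimal randomized ratio is $\Theta((\log P/\log\log P)^{\alpha-1})$. The algorithms need no predictions, rejections or extra resources. The main new tool is a randomized simulation of many non-preemptive machines by a few.

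**Key Words and Phrases:** energy-aware scheduling, precedence constraints, non-preemptive scheduling, online algorithms

## 1 Introduction

This article studies how a shared cluster should trade response time against energy when jobs keep arriving. On data-processing and machine learning platforms, a job is a **directed acyclic graph (DAG)** of tasks. Suspending a running task is often impractical, whereas changing a processor's speed is cheap.

Su, Anand, Yu, Tan and Wierman [19] study the non-preemptive problem when all tasks are available at the start. They learn a *pseudo-size* for each task, which determines its speed, and bound the cost of list scheduling in terms of the prediction error. They observe that their method can be run on jobs that arrive over time, and leave guarantees for that setting open [19, Remark 1].

Arrivals add a difficulty that good speeds do not remove. Starting a large task commits a machine. If small, urgent tasks then find every machine occupied, the scheduler must delay them or finish a large task at great expense. This leads to the question: *how well can any online scheduler balance response time and energy for precedence-constrained tasks that cannot be interrupted?*

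**Contributions.** We answer this question when sizes are revealed on arrival and lie in a known range $[1,P]$, and speeds may change during a task. Let
$$\beta=1-1/\alpha,\qquad \Lambda=(\log P/\log\log P)^{\alpha-1}.$$

The optimal deterministic ratio is $\Theta(\Lambda+P^{1/m})$ (Theorem 4.1). The lower bound uses only single-task jobs, so arbitrary precedence constraints worsen the ratio by at most a constant factor.

For randomized algorithms against an oblivious adversary, $P^{1/m}$ is replaced by $P^{\Theta(\beta^m)}$, up to polylogarithmic factors. The ratio is $\Theta(\Lambda)$ once $m$ exceeds a constant multiple of $\log\log P$ (Theorem 4.2). The upper bound rests on a general theorem that compresses a non-preemptive schedule onto fewer machines without delaying any completion (Theorem 4.3). The lower bounds hold for a workload distribution known to the scheduler, so training on past workloads cannot circumvent them.

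As a by-product, we obtain a constant ratio when preemption is allowed (Theorem 4.4).

**Related Literature.** Offline speed scaling with precedence constraints was studied by Pruhs, van Stee and Uthaisombut [16]. Bampis, Letsios and Lucarelli [5] combine convex programming with list scheduling for makespan. Online response time plus energy admits constant ratios for independent preemptible jobs [6, 12], following work on unit-size jobs [2]. For preemptible DAGs at fixed speed, constant ratios are known with speed augmentation [1, 10]. If the parallelism of jobs is hidden, the energy-aware problem has lower bounds polynomial in $m$ [8].

Without preemption and at fixed speed, the optimal randomized ratio for the total response time of $n$ jobs is $\Theta(\sqrt{n/m})$ [11]. Phillips, Stein, Torng and Wein [15] obtain a constant ratio using $O(\log P)$ times as many machines as the optimum. Epstein and van Stee [9] obtain ratio $O(P^{1/\ell})$ with $\ell$ machines against one, and show that this is tight for constant $\ell$. Our size classes and deterministic adversary follow the ideas of these two papers.

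The closest work with speed scaling is by Lucarelli, Moseley, Thang, Srivastav and Trystram [14]. They obtain a constant ratio for independent non-preemptive jobs by rejecting a constant fraction of the weight. We know of no earlier polylogarithmic guarantee in which all jobs are served and no machine is shared, even without precedence constraints. Offline conversions from preemptive schedules that lose a power of $P$ appear in [4].

We also use Sidney's decomposition [17], the average-rate rule [20], and greedy load balancing [3]. The compression theorem borrows the ideas of random delays [13] and of overflow levels with doubly exponential decay [7].

## 2 Model

A finite sequence of jobs arrives at $m$ identical machines. Each job is a DAG, and $i\prec j$ means that task $j$ cannot start until task $i$ completes. Task $j$ has size $p_j\in[1,P]$, weight $w_j\ge0$, and the release time $r_j$ of its job. Every task without successors has positive weight. For a set $S$ of tasks, $p(S)$ and $w(S)$ denote total size and total weight.

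A task occupies one machine exclusively from its start until its completion time $C_j$.

**Speed Scaling.** A machine may change its speed $s\ge0$ at any time and draws power $s^\alpha$. By convexity, doing work $p$ within time $\theta$ takes energy at least $p^\alpha\theta^{1-\alpha}$. Offline, one speed per task is therefore enough, as in [19]. Online it is not (Section 6.2).

**Performance and Energy Metrics.** The cost is $T+E$, where $T=\sum_jw_j(C_j-r_j)$ and $E$ is the total energy. A coefficient on $E$ can be absorbed into the weights. The response time of a whole job is modeled by placing its weight on a final task.

**The Online Problem.** The scheduler knows $P$ and learns each job completely at its release time. Let $\mathrm{OPT}$ be the optimal offline cost. Let $\mathrm{OPT}_{\rm pre}\le\mathrm{OPT}$ be the optimal cost with preemption and migration. An algorithm is $\rho$-competitive if its expected cost is at most $\rho\,\mathrm{OPT}$ on every fixed instance.

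We assume $P\ge16$, and logarithms are binary unless a base is shown. All hidden constants depend only on $\alpha$, and $a\lesssim b$ means $a=O(b)$. Note that $1/\beta=1+1/(\alpha-1)$.

## 3 Algorithm Design

The scheduler first gives each arriving task a time window. The windows respect precedence, so later steps can ignore the graph. It then serves the windows with separate machines for different size classes. When machines are too few, it runs this schedule on virtual machines and compresses it.

### 3.1 Key Idea: Escalating Speeds

To simulate $N$ machines by fewer, we run each task in a short burst at a random point of its virtual execution. A task that finds the first machine busy tries the second, and so on. Later machines are rarely needed, so they can afford much higher speeds. This makes them busy still more rarely.

*Example 1.* Let $\alpha=2$. Suppose each task reaches a given machine with probability at most $\varepsilon$, and runs there $4N/\varepsilon$ times faster than its virtual speed. Its expected energy on that machine is $O(N)$ times its virtual energy, whatever $\varepsilon$ is. The machine is busy with probability at most $\varepsilon^2/2$. Thus each additional machine squares the overflow probability. Section 5 makes this precise.

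### 3.2 Window Scheduling

For a job $J$ and positive durations $\theta=(\theta_j)$, let $L_j$ be the largest total duration of a chain ending at $j$. Define
$$\Phi_J(\theta)=\sum_{j\in J}w_jL_j+\sum_{j\in J}p_j^\alpha\theta_j^{1-\alpha}.$$
This is the cost of running $J$ alone on unlimited machines.

**Definition 3.1.** The *pseudo-size* of task $j$ under $\theta$ is $(p_j/\theta_j)^\alpha$. Pseudo-sizes are *$\eta$-accurate* if $\Phi_J(\theta)\le\eta\min\Phi_J$ for every job $J$.

Up to normalization, this is the notion of [19] applied to a job in isolation. Since $\Phi_J$ is convex, $2$-accurate pseudo-sizes can be computed directly. Learned values within a factor $\eta$ of the optimal ones are $\eta$-accurate.

---

**ALGORITHM 1: Window Scheduling**

**Parameters:** integers $K,M\ge1$ and a stretch $Q\ge1$. Put $R=P^{1/K}$. Split $[1,P]$ into $K$ size classes of ratio $R$, and give each class $M$ machines. The functions of time $y$ and $\ell_i$ (one for each machine $i$) are initially zero.

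**First Stage** (when a job arrives at time $r$)

1. Obtain $\eta$-accurate pseudo-sizes, with durations $\theta_j$ and chain lengths $L_j$.

2. Split the job into *blocks*: repeatedly remove from the remaining graph a nonempty predecessor-closed set $B$ of maximum density $w(B)/p(B)$.

3. For each block $B$ in this order, define
$$a_B(D)=\frac1D\int_r^{r+D}\Big(\frac{y(t)+p(B)/D}{m}\Big)^{\alpha-1}dt.$$
Choose $D_B$ with $w(B)D_B=p(B)\,a_B(D_B)$. Add $p(B)/D_B$ to $y$ on $[r,r+D_B)$, and put $D_j=D_B$ for $j\in B$.

4. Round $\max\{D_j,QL_j\}$ up to the nearest integer power of two, $A_j$. For each group $S$ of the job's tasks with a common value $A_j=A$, define
$$J_j=[Q(L_j-\theta_j),\,QL_j),\qquad g=\sum_{j\in S}\frac{p_j}{|J_j|}\mathbf 1_{J_j},$$
$$\phi(u)=r+2A+u+\frac{A}{p(S)}\int_0^ug.$$
The *window* of $j\in S$ is $I_j=\phi(J_j)$. Its right endpoint is the *deadline* $d_j$. Put $\delta_j=p_j/|I_j|$.

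5. Assign each task $j$ in turn to a machine $i$ of its class that minimizes $\int_{I_j}\ell_i^{\alpha-1}$. Add $\delta_j\mathbf 1_{I_j}$ to $\ell_i$.

**Second Stage** (on each machine $i$)

6. Whenever the machine is free, start the waiting task with the earliest deadline among those whose windows have opened. At time $t$, use speed
$$\ell_i(t)+R\max\{\delta_j: j\text{ is assigned to }i,\ t\in I_j\}.$$

---

In Step 3, $y$ is nonincreasing on $[r,\infty)$, because every earlier interval starts by time $r$. Hence $a_B$ decreases continuously from $\infty$ to $0$. Each remaining graph contains a task of positive weight, so $w(B)>0$. Thus $D_B$ exists and is unique.

### 3.3 Machine Compression

Suppose a deterministic online algorithm produces a non-preemptive schedule on $N$ virtual machines. Let $v_j(t)$ be the virtual speed of task $j$, and $f_j(t)$ the fraction of $j$ virtually processed by time $t$.

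---

**ALGORITHM 2: Machine Compression**

**Parameter:** an integer $b$ with $1\le b<m\le N$. Put $H=m-b$. Tier $0$ has $b$ real machines, and tiers $1,\dots,H$ have one each. Set
$$Z=(2NP)^{\alpha\beta^H},\qquad \sigma_0=2^{\alpha+3}\frac Nb\,Z^{1/(\alpha-1)},\qquad \sigma_h=4N\,Z^{\beta^{-h}/(\alpha-1)}\quad(1\le h<H).$$

1. For each task $j$, draw $U_j$ uniformly from $(0,1/2)$, independently. *Launch* $j$ when $f_j$ first reaches $U_j$.

2. If some tier $h<H$ has a free machine at that moment, use the lowest such tier. Run $j$ there at speed $\sigma_hv_j(t)$.

3. Otherwise, add $j$ to a first-in-first-out queue at tier $H$. That machine runs at speed $2NP\max_k v_k(t)$, where $k$ ranges over the unfinished tasks of the queue, including the one in service.

---

## 4 Performance Bounds

All competitive upper bounds below hold against $\mathrm{OPT}_{\rm pre}$. All lower bounds hold against $\mathrm{OPT}$, even for single-task jobs.

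**Theorem 4.1 (Deterministic Scheduling).** *In the model of Section 2, for every $m$ and $P$, the optimal deterministic competitive ratio is $\Theta(\Lambda+P^{1/m})$.*

**Theorem 4.2 (Randomized Scheduling).** *There are constants $c,C>0$, depending only on $\alpha$, such that the optimal randomized ratio $\rho$ in the model of Section 2 satisfies*
$$\Lambda+P^{c\beta^m}\ \lesssim\ \rho\ \lesssim\ \Lambda\,(\log\log P)^{\alpha-1}P^{C\beta^m}.$$
*If $m\ge C\log\log P$, then $\rho=\Theta(\Lambda)$.*

Consequently, a ratio polylogarithmic in $P$ is achievable deterministically if and only if $m=\Omega(\log P/\log\log P)$. With randomization, it is achievable if and only if
$$m\ge\log_{1/\beta}(\log P/\log\log P)-O(1).$$

The next theorem uses nothing about Algorithm 1. It preserves any release times, deadlines and precedence constraints that the virtual schedule satisfies.

**Theorem 4.3 (Compression).** *Let $1\le b<m\le N$, and fix a non-preemptive schedule on $N$ machines with sizes in $[1,P]$. Algorithm 2 runs every task non-preemptively, on $m$ machines, inside its virtual execution interval. Its expected energy is at most*
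$$O\big((N/b)^{\alpha-1}(2NP)^{\alpha\beta^{m-b}}\big)$$
*times the virtual energy.*

**Theorem 4.4 (Preemption).** *If tasks may be preempted, there is a deterministic $O(1)$-competitive algorithm that never migrates a task and needs no bound on the sizes.*

If learned $\eta$-accurate pseudo-sizes replace computed ones, the upper bounds in Theorems 4.1, 4.2 and 4.4 grow by at most a factor $O(\eta)$. This follows from Lemma 5.2.

## 5 Proofs

We analyze the two algorithms, choose their parameters, and then prove the lower bounds.

### Analysis of Algorithm 1

For a function $x\ge0$ of time, put $\Psi(x)=m^{1-\alpha}\int x^\alpha$. By convexity, a schedule on $m$ machines with total speed $x(t)$ uses energy at least $\Psi(x)$. The following averaging fact is standard.

**Lemma 5.1.** *Let $x_k\ge0$ be finitely many functions, $I_k$ intervals, and $0\le q_k\le\int_{I_k}x_k$. Then*
$$\Psi\Big(\sum_k\frac{q_k}{|I_k|}\mathbf 1_{I_k}\Big)\lesssim\Psi\Big(\sum_kx_k\Big).$$

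*Proof.* For $g\ge0$, let $g^*(t)$ be the supremum of the averages of $g$ over intervals containing $t$. The Hardy–Littlewood maximal theorem [18] gives $\|g^*\|_{1/\beta}\lesssim\|g\|_{1/\beta}$. Hence
$$\sum_k\frac{q_k}{|I_k|}\int_{I_k}g\le\sum_k\int x_kg^*\lesssim\Big\|\sum_kx_k\Big\|_\alpha\|g\|_{1/\beta}.$$
The claim follows by duality. □

**Lemma 5.2.** *Algorithm 1 produces a feasible non-preemptive schedule on $KM$ machines with*
$$T\lesssim\eta Q\cdot\mathrm{OPT}_{\rm pre},\qquad E\lesssim\big((m/M)^{\alpha-1}+\eta R^\alpha Q^{1-\alpha}\big)\mathrm{OPT}_{\rm pre}.$$

*Proof.* Fix any preemptive comparison schedule on $m$ machines, with cost $Y$ and response times $F_j$. Using its total running times as durations shows $\sum_J\min\Phi_J\le Y$. The algorithm's durations therefore satisfy
$$\sum_jw_jL_j+\sum_jp_j^\alpha\theta_j^{1-\alpha}\le\eta Y.\tag{1}$$

*(i) Bound the block deadlines.* Let $h_B=w(B)/p(B)$. Successive blocks of a job have nonincreasing densities, since otherwise the union of two consecutive blocks would be denser than the first. If $B'$ follows $B$, then
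$$a_{B'}(D_B)\ge a_B(D_B)=h_BD_B\ge h_{B'}D_B.$$
So $D_{B'}\ge D_B$, and $i\prec j$ implies $D_i\le D_j$.

Put $\bar w_j=h_Bp_j$ for $j\in B$. If $I$ is a predecessor-closed subset of a job, the choice of $B$ gives $w(I\cap B)\le\bar w(I\cap B)$. Also, $w$ and $\bar w$ have the same total on each job. The unfinished tasks of a job therefore always have $\bar w$-weight at most their $w$-weight. Integrating over time gives $\sum_j\bar w_jF_j\le Y$.

Let $r_B$ be the release time of block $B$, and define
$$D_B^*=\frac{2}{p(B)}\sum_{j\in B}p_jF_j,\qquad y^*=\sum_B\frac{p(B)}{D_B^*}\mathbf 1_{[r_B,\,r_B+D_B^*)}.$$
Then $\sum_Bw(B)D_B^*\le2Y$. By Markov's inequality, the comparison schedule does at least half the work of $B$ by time $r_B+D_B^*$. Lemma 5.1 gives $\Psi(y^*)\lesssim Y$.

Let $F=\sum_Bw(B)D_B$. Adding block $B$ raises $\Psi(y)$ by at most $\alpha p(B)a_B(D_B)$. So the final function $y$ satisfies $\Psi(y)\le\alpha F$.

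If $D_B>D_B^*$, then
$$w(B)D_B\le p(B)\,a_B(D_B^*)\le m^{1-\alpha}\int_{r_B}^{r_B+D_B^*}\frac{p(B)}{D_B^*}(y+y^*)^{\alpha-1}.$$
The other blocks contribute at most $2Y$ to $F$. Summing and applying Hölder's inequality,
$$F\le2Y+\Psi(y^*)^{1/\alpha}\Psi(y+y^*)^\beta\lesssim Y+Y^{1/\alpha}(F+Y)^\beta.$$
Since $\beta<1$, we obtain
$$\sum_jw_jD_j=F\lesssim Y,\qquad\Psi(y)\lesssim Y.\tag{2}$$

*(ii) Bound the windows.* The map $\phi$ sends $[0,A]$ onto $[r+2A,r+4A]$ and has slope at least $1$. Let $i\prec j$. Either $2A_i\le A_j$, or the two tasks share a group and $L_i\le L_j-\theta_j$. In both cases $I_i$ precedes $I_j$.

We have $|I_j|\ge Q\theta_j$ and $d_j-r_j\le8(D_j+QL_j)$. By (1) and (2),
$$\sum_jw_j(d_j-r_j)\lesssim\eta QY,\qquad V:=\sum_j\delta_j^\alpha|I_j|\le\eta Q^{1-\alpha}Y.\tag{3}$$

Define a function $x_j$, supported on $I_j$, by $x_j(\phi(u))=p_j/(|J_j|\phi'(u))$ for $u\in J_j$. Its integral is $p_j$. Within a group, these functions sum to $g/\phi'\le p(S)/A$. Therefore
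$$\sum_jx_j\le4\sum_j\frac{p_j}{4A_j}\mathbf 1_{[r_j,\,r_j+4A_j]}.$$
Now $y=\sum_j(p_j/D_j)\mathbf 1_{[r_j,r_j+D_j)}$ and $D_j\le4A_j$. With $\ell=\sum_j\delta_j\mathbf 1_{I_j}$, two applications of Lemma 5.1 give
$$\Psi(\ell)\lesssim\Psi\Big(\sum_jx_j\Big)\lesssim\Psi(y)\lesssim Y.\tag{4}$$

*(iii) Show that deadlines are met.* Suppose $j$ is unfinished at $d_j$. Call a task on its machine *urgent* if its deadline is at most $d_j$. Let $[t_0,d_j)$ be the longest interval throughout which some urgent task is unfinished and has had its window open. This interval contains $I_j$.

By maximality, urgent tasks whose windows opened before $t_0$ are complete by $t_0$. During $[t_0,d_j)$ the machine is busy and starts only urgent tasks. It therefore works only on tasks $k$ with $I_k\subseteq[t_0,d_j)$, and on at most one task started earlier. That task has size at most $Rp_j$.

The prescribed speed integrates over this interval to at least $\sum_kp_k+Rp_j$. This suffices to finish all these tasks, including $j$, a contradiction. The schedule is thus feasible, and (3) bounds $T$.

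*(iv) Bound the energy.* We have $E\lesssim\sum_i\int\ell_i^\alpha+R^\alpha V$. Fix one class. Let $\ell'$ and $V'$ be its contributions to $\ell$ and $V$, and let $U=\sum_i\int\ell_i^\alpha$ over its $M$ machines.

The machine chosen in Step 5 is no worse than the average one. In terms of the final loads, assigning $j$ thus increases $U$ by at most a constant times
$$\frac{\delta_j}{M}\sum_i\int_{I_j}\ell_i^{\alpha-1}+\delta_j^\alpha|I_j|.$$
Summing and applying Hölder's inequality,
$$U\lesssim\Big(M^{1-\alpha}\int(\ell')^\alpha\Big)^{1/\alpha}U^\beta+V'.$$
Hence $U\lesssim M^{1-\alpha}\int(\ell')^\alpha+V'$. Summing over classes gives
$$\sum_i\int\ell_i^\alpha\lesssim(m/M)^{\alpha-1}\Psi(\ell)+V.\tag{5}$$
Together with (3) and (4), this bounds $E$. □

### Proof of Theorem 4.4

Take $K=Q=1$, $M=m$ and $\eta=2$. In Step 6, use preemptive earliest-deadline-first at speed $\ell_i(t)$, so that $P$ is never used. The argument in (iii) applies with no earlier task to finish. By (3)–(5), the cost is $O(\mathrm{OPT}_{\rm pre})$. □

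### Proof of Theorem 4.3

Call $j$ *live* at time $t$ if $0<f_j(t)<1$. At most $N$ tasks are live at once. A launch at any prescribed time has probability zero, so we ignore simultaneous launches.

*(i) Feasibility.* Every $\sigma_h$ is at least $2$. A task in tier $h<H$ finishes when $f_j$ reaches $U_j+1/\sigma_h<1$.

For tier $H$, we show by induction on launch order that $j$ finishes by the time $f_j$ reaches $U_j+1/2<1$. By the induction hypothesis, all tasks in the queue are live when $j$ joins. The queue then holds work at most $NP\le NPp_j$, including $j$. While $j$ is present, the speed is at least $2NPv_j(t)$. So this work is done by the time $f_j$ has grown by $1/2$.

*(ii) Overflow probabilities.* Put $\varepsilon_0=1$ and
$$\varepsilon_h=b^{1-\alpha}2^{-h}Z^{1-\beta^{-h}}\qquad(1\le h\le H).$$
We claim the following for every time $t$ and every $h\le H$. If Algorithm 2 is run on any fixed subset of the tasks, with the same functions $v_j$, then
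$$\Pr[\text{all machines in tiers below }h\text{ are busy at }t]\le\varepsilon_h.\tag{6}$$

First observe a consequence of (6). Conditioning on $U_j$ fixes the launch time of $j$. Until that time, the system behaves exactly as it would with $j$ deleted. So (6) for a given $h$ implies, again for every subset,
$$\Pr[j\text{ is sent to a tier}\ge h\mid U_j]\le\varepsilon_h.\tag{7}$$

For $j$ to be running in tier $h<H$ at time $t$, it must be live with $U_j\in[f_j(t)-1/\sigma_h,\,f_j(t)]$. This condition on $U_j$ has probability at most $2/\sigma_h$. With (7), we get
$$\Pr[j\text{ is running in tier }h\text{ at }t]\le2\varepsilon_h/\sigma_h.\tag{8}$$

We now prove (6) by induction. It is trivial for $h=0$. For $h=1$, some $b$ live tasks must satisfy their independent conditions on $U_j$. This has probability at most
$$\binom Nb\Big(\frac2{\sigma_0}\Big)^b\le\Big(\frac{2eN}{b\sigma_0}\Big)^b\le2^{-\alpha b}Z^{-1/(\alpha-1)}\le\varepsilon_1.$$
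For $1\le h<H$, (8) shows that the machine of tier $h$ is busy with probability at most $2N\varepsilon_h/\sigma_h=\varepsilon_{h+1}$. This proves (6) for $h+1$.

*(iii) Energy.* Let $E_j=\int v_j^\alpha$. By (8), the expected energy of $j$ in tier $h<H$ is at most $2\varepsilon_h\sigma_h^{\alpha-1}E_j$. Here
$$\sigma_0^{\alpha-1}\lesssim(N/b)^{\alpha-1}Z,\qquad \varepsilon_h\sigma_h^{\alpha-1}=2^{-h}(4N/b)^{\alpha-1}Z\quad(1\le h<H).$$
Tier $H$ uses energy at most $(2NP)^\alpha\sum E_j$, summed over the tasks sent there. By (7), task $j$ contributes at most $\varepsilon_H(2NP)^\alpha E_j\le ZE_j$ in expectation. Summing over tiers and tasks proves the theorem. □

### Upper Bounds in Theorems 4.1 and 4.2

Take $\eta=2$ and
$$K_0=\Big\lceil\frac{2}{(\alpha-1)\beta}\cdot\frac{\log P}{\log\log P}\Big\rceil.$$
Then $K_0^{\alpha-1}=\Theta(\Lambda)$ and
$$P^{1/K_0}\le(\log P)^{(\alpha-1)\beta/2}\lesssim K_0^{(\alpha-1)\beta}.\tag{9}$$

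*(i) Deterministic.* Use $K=\min\{m,K_0\}$, $M=\lfloor m/K\rfloor$ and $Q=R$. Lemma 5.2 gives ratio $O(K^{\alpha-1}+P^{1/K})$. By (9), this is $O(\Lambda+P^{1/m})$.

*(ii) Randomized.* The deterministic bound suffices if $m=1$ or $m\ge K_0$. Otherwise, run Algorithm 1 on $N=K_0$ virtual machines, with $K=K_0$, $M=1$ and $Q=K_0^{\alpha-1}$.

By (9), $R^\alpha Q^{1-\alpha}\lesssim1$. The virtual schedule thus has $T\lesssim\Lambda\,\mathrm{OPT}_{\rm pre}$ and $E\lesssim m^{\alpha-1}\mathrm{OPT}_{\rm pre}$. Since $K_0\lesssim P$, Theorem 4.3 gives ratio
$$O\big(\Lambda\,(m/b)^{\alpha-1}P^{2\alpha\beta^{m-b}}\big).$$
If $m\ge2\log_{1/\beta}\log P$, take $b=\lfloor m/2\rfloor$. Then $\beta^{m-b}\le1/\log P$, and the ratio is $O(\Lambda)$. For smaller $m$, taking $b=1$ gives the general bound. □

### Lower Bounds in Theorem 4.2

We construct a random instance in which bursts of small, heavy tasks are nested inside bursts of larger, lighter ones. By Yao's principle, it suffices to compare the expected cost of a deterministic algorithm with $\mathbb E[\mathrm{OPT}]$.

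*(i) The instance.* Fix a number of levels $K$ and integers $n_1,\dots,n_K\ge2$ with $\prod_in_i^5\le P$.

A *level-$i$ episode* consists of $n_i$ consecutive *rounds* of length $\tau_i$. At the start of each round, $m$ single-task jobs of size $p_i$ and weight $w_i$ arrive. These are the episode's *own* tasks, and they have level $i$. Each round is divided into $n_i$ equal *slots*. For $i<K$, each slot independently, with probability $1/n_i$, hosts a level-$(i+1)$ episode that fills its first half.

The instance is one level-1 episode, with parameters
$$\tau_i=2n_in_{i+1}\tau_{i+1},\qquad w_1=1,\qquad w_{i+1}=2n_iw_i,\qquad p_i=w_i^{1/\alpha}\tau_i,\qquad p_K=1.$$
Then $p_i/p_{i+1}=(2n_i)^\beta n_{i+1}\ge2$ and $p_1\le\prod_in_i^3\le P$.

Put $c_i=w_i\tau_i=p_i^\alpha\tau_i^{1-\alpha}$, and let $X_i$ be the expected number of level-$i$ episodes. We have $X_{i+1}=n_iX_i$ and $c_i=n_{i+1}c_{i+1}$. Hence $W=X_i\,mn_ic_i$ does not depend on $i$.

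*(ii) The offline cost.* A level-$i$ round that hosts $k$ episodes has a gap of length at least $\tau_i/(2k+2)$ outside them. Run its $m$ tasks in parallel in that gap. Doing this in every round gives a feasible non-preemptive schedule.

The round's tasks cost at most $mc_i(1+(2k+2)^{\alpha-1})$. Since $k$ is binomial with mean at most $1$, its moments are bounded. Thus $\mathbb E[\mathrm{OPT}]\lesssim KW$.

*(iii) Occupied machines.* Fix a deterministic algorithm. For a quantity $g(e)$ attached to episodes, define the average
$$\langle g\rangle_i=\frac1{X_i}\,\mathbb E\sum_{e\text{ of level }i}g(e).$$
The *mass* of a set of level-$i$ episodes is the average of its indicator.

Let $\zeta(e)$ be the weighted response time plus energy of the own tasks of $e$, divided by $mn_ic_i$. Put $\Gamma=\sum_i\langle\zeta\rangle_i$. The expected cost of all tasks is $\Gamma W$, so the ratio is $\Omega(\Gamma/K)$.

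A slot $s$ of a level-$i$ episode *counts* a task if the task has level at most $i$, was started strictly before $s$ begins, and has remaining work at least $p_i/2$ when $s$ begins. Let $\nu(s)\le m$ be the number of counted tasks. For an episode $e$ hosted by $s$, put $\nu(e)=\nu(s)$. At level 1, put $\nu(e)=0$.

Both the existence of $s$ and the value $\nu(s)$ are independent of the coin tossed for $s$. Therefore, for $i<K$ and any function $\psi$,
$$\langle\psi(\nu)\rangle_{i+1}=\Big\langle\frac1{n_i^2}\sum_{s\text{ slot of }e}\psi(\nu(s))\Big\rangle_i.\tag{10}$$

The next claim says that a cheap episode keeps machines occupied. Let $\kappa=2^{-(\alpha+3)/(\alpha-1)}/16$.

**Claim A.** *Let $z\ge1$ and $n_i\ge z^{1/\beta}/\kappa$. If a level-$i$ episode $e$ has $\zeta(e)\le z$, then its slots count on average at least $\kappa mz^{-1/(\alpha-1)}$ of its own tasks.*

*Proof.* At least $mn_i/2$ own tasks arrive by the midpoint of $e$. Each of these that is unfinished at the end of $e$ costs at least $n_ic_i/2$. So at most $2zm\le mn_i/4$ of them are unfinished. At most $mn_i/8$ own tasks use energy above $8zc_i$. Hence at least $mn_i/8$ own tasks finish within $e$ using energy at most $8zc_i$.

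If such a task takes time $\theta$ from its start until it is half done, then $(p_i/2)^\alpha\theta^{1-\alpha}\le8zc_i$. So $\theta$ is at least $u=16\kappa n_iz^{-1/(\alpha-1)}\ge1$ slot lengths. The task is counted by at least $\lfloor u\rfloor\ge u/2$ slots of $e$. The total count is at least $mn_iu/16$, and there are $n_i^2$ slots. □

For an episode $e$ of level $i\ge2$, consider the tasks counted by its host slot. Call such a task *lost* if it receives more than $p_{i-1}/4$ work during $e$. Let $\lambda(e)$ be the number of lost tasks, with $\lambda=0$ at level 1.

**Claim B.** *For $i\ge2$, each task that is counted by the host slot and not lost is counted by every slot of $e$. Moreover, $\langle\lambda\rangle_i\le4^\alpha m\Gamma n_{i-1}^{1-\alpha}$.*

*Proof.* A task that is not lost keeps remaining work at least $p_{i-1}/4\ge p_i/2$. The episode has length $\tau_{i-1}/(2n_{i-1})$, so a lost task uses energy at least $4^{-\alpha}n_{i-1}^{\alpha-1}c_{i-1}$ during it. Level-$i$ episodes are disjoint, the expected energy spent on tasks is at most $\Gamma W$, and $X_ic_{i-1}=W/m$. The bound follows. □

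The two claims concern tasks of different levels, so their counts add.

*(iv) The bound $\Omega(\Lambda)$.* We may assume $P$ is large. Take every $n_i=K^q$, where $q$ is a large integer depending only on $\alpha$. The constraint $K^{5qK}\le P$ permits $K=\Theta(\log P/\log\log P)$.

If $\Gamma>K^\alpha$, we are done. Otherwise put $z=\max\{1,8\Gamma/K\}\le8K^{\alpha-1}$. For large $q$, Claim A applies with this $z$, and Claim B gives $\sum_i\langle\lambda\rangle_i\le m$.

At least $K/2$ of the levels $i<K$ have $\langle\zeta\rangle_i\le z/2$. At each of them, episodes with $\zeta\le z$ have mass at least $1/2$. Apply (10) with $\psi$ the identity, use both claims, and sum over levels:
$$m\ge\langle\nu\rangle_K\ge\frac K4\,\kappa mz^{-1/(\alpha-1)}-m.$$
Thus $z\ge(\kappa K/8)^{\alpha-1}>1$. So $\Gamma/K=z/8=\Omega(\Lambda)$.

*(v) The bound $\Omega(P^{c\beta^m})$.* Take $K=m+2$. Let $G\ge C_1m$, and put
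$$y_i=G^{2\beta^{1-i}},\qquad\pi_i=G^2/y_i,\qquad n_i=\lceil y_i^q\rceil,$$
where $C_1$ and $q$ are large constants. The exponents grow geometrically, so $\prod_in_i^5\le G^{O(\beta^{-m})}$. The size constraint therefore holds for $G=P^{c_1\beta^m}$ with a small constant $c_1>0$. We show that $\Gamma>G$.

Suppose $\Gamma\le G$. Call a level-$i$ episode *full* if $\nu(e)\ge i-1$. We prove by induction that full level-$i$ episodes have mass at least $\pi_i$. This holds for $i=1$, as $\pi_1=1$.

For the step, put $z=4G/\pi_i$, so that $1\le z\le y_i$ and Claim A applies. Episodes with $\zeta>z$ have mass at most $\pi_i/4$. For $i\ge2$, we have $n_{i-1}^{\alpha-1}\ge y_i$, so by Claim B episodes with a lost task have mass at most $4^\alpha mG/y_i\le\pi_i/4$.

Hence a mass of at least $\pi_i/2$ of episodes are full, lose no task, and have $\zeta\le z$. A slot counts at most $m$ tasks. By Claim A, in each such episode a fraction at least $\kappa z^{-1/(\alpha-1)}$ of the slots count an own task, and so have $\nu(s)\ge i$. By (10), full episodes of level $i+1$ have mass at least
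$$\frac{\kappa\pi_i}{2}\Big(\frac{\pi_i}{4G}\Big)^{1/(\alpha-1)}\ \ge\ \pi_i^{1/\beta}G^{-2/(\alpha-1)}=\pi_{i+1}.$$
This completes the induction. But a full episode of level $m+2$ needs $m+1$ occupied machines, a contradiction. The ratio is therefore $\Omega(G/m)$.

If $P^{c_1\beta^m}\ge(C_1m)^2$, this gives $\Omega(P^{c_1\beta^m/2})$. Otherwise $P^{c_1\beta^m/2}\le C_1m$. This quantity is also $O(1)$ whenever $m\ge\log_{1/\beta}\log P$. So it is $O(\log\log P)=O(\Lambda)$, and (iv) gives the required bound. □

### Lower Bound in Theorem 4.1

The bound $\Omega(\Lambda)$ was proved above. Put $R=P^{1/m}$, and suppose a deterministic algorithm has ratio $1\le\rho<R/8$. We release tasks $i=0,\dots,m$ of sizes $p_i=R^{m-i}$, starting at $r_0=0$.

Given $r_i$, choose $w_i\ge1$ so large that the instance consisting of tasks $0,\dots,i$ has optimum at most $3p_iw_i^\beta$. This is possible because running task $i$ immediately at speed $w_i^{1/\alpha}$ costs $2p_iw_i^\beta$. The earlier tasks can be run afterwards, at a cost bounded independently of $w_i$.

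On this instance, the algorithm uses energy at most $3\rho p_iw_i^\beta$ and finishes task $i$ within time $3\rho p_iw_i^{-1/\alpha}$ of $r_i$. By Hölder's inequality, no machine does more than $3\rho p_i$ work in that period. Let $r_{i+1}$ be the first time at which a quarter of task $i$ is done. If $i<m$, release the next task then.

By time $r_{m+1}$, every task $k$ has started and has received work at most
$$\frac{p_k}4+3\rho\sum_{i>k}p_i\le\frac{p_k}4+\frac{6\rho p_k}{R}<p_k.$$
So $m+1$ tasks occupy machines simultaneously, a contradiction. □

## 6 Case Studies

We examine two special cases analytically, to show which assumptions matter.

### 6.1 Mean Response Time of Forks

The lower bounds of Theorem 4.2 also hold when every task has weight $1$ and every job is a fork, that is, a root with independent successors.

In the random instance, each $w_i$ is an integer. Replace each level-$i$ task by a root of size $p_i$ with $w_i-1$ successors of size $1/w_K$. The size ratio is at most $p_1w_K\le\prod_in_i^5\le P$, and rescaling sizes and times brings all sizes into $[1,P]$.

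The successors have total size at most $p_i$. The offline schedule can thus run each fork in its old interval at no more than twice the old speed. Conversely, deleting the successors from an online schedule gives an online schedule for the weighted instance with no larger cost.

### 6.2 One Speed per Task

If a task's speed must be fixed when it starts, no deterministic algorithm has a finite ratio, even with unit sizes.

Repeat the deterministic adversary with every $p_i=1$. When task $i$ arrives, the completion times of the running tasks are already fixed. A $\rho$-competitive algorithm must finish task $i$ within time $3\rho w_i^{-1/\alpha}$. For large $w_i$, this is before any running task completes. Each task therefore needs a new machine, and the $(m+1)$-st finds none.

## 7 Concluding Remarks

With sizes revealed on arrival and adjustable speeds, we determined the optimal deterministic ratio for every number of machines. We also determined the optimal randomized ratio for $m\ge C\log\log P$. For smaller $m$, the randomized bounds still differ by a constant factor in the exponent and by polylogarithmic factors, and closing this gap remains open. It would also be useful to remove the advance knowledge of $P$, and to extend compression to heterogeneous machines or bounded speeds.
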